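```latex
\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tropical Division of Unimodular Composite Polynomials:\\
A Square-Root Law and Application to Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of $m$ ReLU neurons with positive output weights is a tropical polynomial with a short description and up to $2^m$ terms. This paper determines how many terms can remain when a group of variables is eliminated by tropical division. We assume that the weights on the eliminated variables form a totally unimodular matrix and that the output weights are polynomially bounded integers. All other weights and biases are arbitrary reals. If $k\le m^{1/3}$ variables are kept, the quotient by a monomial has at most $2^{O(\sqrt{km}\log^{3/2}m)}$ terms, and $2^{\Omega(\sqrt{km})}$ terms do occur. Thus the worst-case exponent is $\sqrt{km}$, up to a logarithmic factor. Equivalently, every parametric linear program over a totally unimodular system with $m$ variables in $[0,1]$ has $2^{O(\sqrt m\log^{3/2}m)}$ breakpoints. The same method shows that the tropical determinant of an $n\times n$ matrix of affine functions of one variable has $2^{O(\sqrt n\log^{3/2}n)}$ terms. This improves the bound $2^{O(n)}$ for the parametric assignment problem and for shadows of the Birkhoff polytope. Finally, we give consequences for graph-cut models and for the exact simplification of neural networks.
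\end{abstract}

\section{Introduction}

Neural networks with piecewise linear activations compute differences of tropical polynomials, and their linear regions correspond to vertices of Newton polytopes \cite{zhang,survey}. Kordonis and Maragos \cite{KM} defined a division of tropical polynomials with real coefficients and used it to replace ReLU layers by maxout units. Their dividends are \emph{composite}: they are given as sums of simple polynomials and may have exponentially many terms when expanded. The size of an exact replacement is the number of terms of the quotient. This work asks how large that number can be.

For small integer slopes and a fixed number of variables, the answer is polynomial, because the Newton polytope contains few lattice points. Bounds of this type underlie the tropical analysis of graphical models \cite{PS,EW}. For real slopes this argument is unavailable, and the question becomes the classical one of counting the breakpoints of a parametric linear program. General linear programs have exponentially many \cite{murty}, as do flow problems with exponentially large capacities \cite{zadeh}. Minimum cuts can have a number of breakpoints exponential in the number of nodes \cite{carstensen}. For shortest paths the answer is $n^{\Theta(\log n)}$ \cite{gusfield,carstensenthesis,MS}. Mulmuley \cite{mulmuley} used such counts to prove lower bounds for parallel computation.

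A prominent open case is the assignment problem, whose value is the tropical determinant. Hrube\v s and Yehudayoff \cite{HY} placed the worst-case number of vertices of a planar shadow of its Newton polytope between $2^{\Omega(\log^2n)}$ and $2^{O(n)}$, and asked for the true order. Value functions of flow and matching problems are also studied as targets of exact ReLU networks and tropical circuits \cite{HS,HSt}.

\textit{Contribution:} We treat all totally unimodular systems at once. These include paths, flows, cuts and assignments. For $m$ variables in $[0,1]$ and one parameter, we show that the worst-case number of terms lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt m\log^{3/2}m)}$. With $k\le m^{1/3}$ parameters, $\sqrt m$ becomes $\sqrt{km}$ in both bounds. The upper bound is the new result, and the lower bound is a simplified construction in the spirit of \cite{carstensen}. For the tropical determinant we obtain $2^{O(\sqrt n\log^{3/2}n)}$. We know of no earlier subexponential bound in either setting. For the determinant, a gap to the lower bound $n^{\Omega(\log n)}$ remains. The main step is a statement that does not involve the parameters: the costs of the short circuits, known up to a small \emph{relative} error, confine the optimal solution to a short list.

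Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} defines the division and states the main theorem, and Section \ref{sec:count} derives it from three propositions. Applications follow in Section \ref{sec:app}. The remaining proofs are collected in the Appendix.

\section{Preliminaries and Notation}
\label{sec:prelim}

A tropical polynomial in $x\in\R^k$ is a function $q(x)=\bigvee_i(a_i^Tx+b_i)$, where $\bigvee$ is a finite maximum and the coefficients are real. We write $N(q)$ for the least number of terms in such a representation, with $N(-\infty)=0$. It equals the number of linear regions of $q$. If $q(x)=\max\{a^Tx+b:(a,b)\in Q\}$ for a polytope $Q\subset\R^{k+1}$, then $N(q)\le\operatorname{vert}(Q)$, the number of vertices of $Q$. Logarithms are to base $2$, and implied constants are absolute unless stated otherwise.

A matrix $U$ with $m$ columns is \emph{totally unimodular} if all its minors are $0$ or $\pm1$. A \emph{circuit} is a minimal linearly dependent set of columns. We use the following standard facts about such matrices \cite{schrijver}.
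\begin{itemize}
\item For integer vectors $\beta,\lambda$, the polytope
\begin{equation}
P=\{y\in\R^m:Uy=\beta,\ 0\le y\le\lambda\}\label{eq:P}
\end{equation}
has integer vertices.
\item Each circuit is the support of a vector $c\in\{0,\pm1\}^m$ with $Uc=0$, unique up to sign. We call this vector a circuit too.
\item A set of columns is dependent over $\R$ if and only if it is dependent over $\mathbb F_2$. The matroid of the columns is called \emph{regular}.
\item Incidence matrices of directed graphs and of bipartite graphs are totally unimodular. Their circuits are the cycles of the underlying graph.
\item Total unimodularity is preserved by transposition, by direct sums, and by appending zero columns or signed unit columns.
\end{itemize}

Given an integer $\ell\ge1$, a circuit is \emph{short} if it has at most $\ell$ elements. Up to sign, there are at most $m^\ell$ short circuits. We define
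\begin{equation}
\rho(\ell)=\max\{|H|-\operatorname{rank}H:\ H\text{ is a set of columns containing no short circuit}\}.
\end{equation}

\section{Division with Eliminated Variables}
\label{sec:main}

We require the quotient of \cite{KM} to depend on only some of the variables.

\begin{definition}
Let $p,d$ be tropical polynomials in $(x,z)\in\R^k\times\R^n$. The \emph{quotient in $x$} of $p$ by $d$ is the pointwise largest tropical polynomial $q(x)$ such that
\begin{equation}
q(x)+d(x,z)\le p(x,z)\qquad\text{for all }x,z.\label{eq:div}
\end{equation}
\end{definition}

For $n=0$ this is the quotient of \cite{KM}. Our dividends are the ReLU layers
\begin{equation}
p(x,z)=\sum_{e=1}^m\lambda_e\max(u_e^Tz+a_e^Tx+b_e,\,0).\label{eq:p}
\end{equation}
We call \eqref{eq:p} \emph{unimodular} if $U=[u_1\ \cdots\ u_m]$ is totally unimodular and $\lambda_e\in\{1,\dots,\Lambda\}$ for all $e$. Nothing is assumed about $a_e\in\R^k$ and $b_e\in\R$.

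\begin{proposition}
\label{prop:formula}
Let $p$ be unimodular.
\begin{itemize}
\item[(a)] If $d=\beta^Tz$ with $\beta\in\Z^n$, then the quotient in $x$ is
\begin{equation}
q(x)=\max_{y\in P}\ \sum_{e=1}^m y_e(a_e^Tx+b_e),\label{eq:q}
\end{equation}
with $P$ as in \eqref{eq:P}.
\item[(b)] Let $d=\bigvee_{j=1}^{m_d}(\beta_j^Tz+\alpha_j^Tx+\gamma_j)$ with $\beta_j\in\Z^n$. Then the quotient $q$ in $x$ exists. If the quotient by each $\beta_j^Tz$ has at most $N\ge1$ terms, then $N(q)\le\big(2m_d(N+1)^{k+1}\big)^{k+1}$.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:formula}.

\begin{example}[Tropical determinant]
\label{ex:det}
Let $W(x)$ be an $n\times n$ matrix of affine functions. Take
\[
p=\sum_{i,j}\max\big(z_i+z_j'+W_{ij}(x),0\big),\qquad d=\sum_i(z_i+z_i'),
\]
and eliminate $(z,z')$. Then $P$ is the Birkhoff polytope of doubly stochastic matrices, and the quotient is
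\[
\operatorname{tdet}W(x)=\bigvee_{\sigma\in S_n}\ \sum_{i=1}^nW_{i\sigma(i)}(x).
\]
\end{example}

We now state the main result.

\begin{theorem}
\label{thm:main}
Let $k\ge1$ and $m\ge2$.
\begin{itemize}
\item[(a)] For every unimodular $p$ and every $\beta\in\Z^n$, the quotient $q$ in $x$ of $p$ by $\beta^Tz$ satisfies
\[
\log N(q)=O\Big(\sqrt{km\log(m\Lambda)}\,\log m+k^2\log(m\Lambda)\Big).
\]
\item[(b)] If $m\ge2k$, there is such a division with $\Lambda=1$ and $\log N(q)\ge k\big\lfloor\sqrt{m/(2k)}\big\rfloor$.
\end{itemize}
In particular, for $\Lambda=m^{O(1)}$ and $k\le m^{1/3}$, the worst-case value of $\log N(q)$ lies between $\Omega(\sqrt{km})$ and $O(\sqrt{km}\log^{3/2}m)$.
\end{theorem}
\textit{Proof:} Part (a) is derived in Section \ref{sec:count}. For part (b), see Appendix \ref{app:lower}.

Combining the theorem with Proposition \ref{prop:formula}(b) covers general divisors.

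\begin{corollary}
Fix $k$, and let $p$ be unimodular with $\Lambda=m^{O(1)}$. If $d$ has $m_d$ terms, all with integer slopes in $z$, then the quotient in $x$ has at most $m_d^{k+1}\,2^{O(\sqrt m\log^{3/2}m)}$ terms. The implied constant depends on $k$ and on the exponent in the bound for $\Lambda$.
\end{corollary}

\begin{remark}
Some assumption on $U$ is necessary. With an arbitrary real $U$ and $\beta$, every polytope with $m$ facets is affinely equivalent to one of the form \eqref{eq:P} with $\Lambda=1$. Then $2^{\Omega(m)}$ terms occur already for $k=1$ \cite{murty}.
\end{remark}

\section{Counting Terms with Short Circuits}
\label{sec:count}

Let $P$ be a nonempty polytope of the form \eqref{eq:P}, with $U$ totally unimodular, $\beta$ integer and $\lambda_e\in\{1,\dots,\Lambda\}$. Let $A$ be any real $D\times m$ matrix. We bound $\operatorname{vert}(AP)$. Fix $1\le\ell\le m$ and put
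\[
M=4m\Lambda,\qquad\varepsilon=M^{-5}.
\]

\begin{definition}
\label{def:coherent}
A set $\mathcal F$ of integer points of $P$ is \emph{coherent} if there are vectors $w_y\in\R^m$, $y\in\mathcal F$, with the following properties.
\begin{itemize}
\item[(i)] The point $y$ maximizes $\ip{w_y}{\cdot}$ over $P$, and $\ip{w_y}{y-y'}>0$ for all $y'\in\mathcal F\setminus\{y\}$.
\item[(ii)] For all $y,y'\in\mathcal F$ and every short circuit $c$,
\[
|\ip{w_y-w_{y'}}{c}|\le\varepsilon\,|\ip{w_y}{c}|.
\]
\end{itemize}
\end{definition}

The first step splits the vertices into few coherent sets. It is the only step that uses the dimension $D$.

\begin{proposition}
\label{prop:partition}
For each vertex $v$ of $AP$, choose a vertex $y_v$ of $P$ with $Ay_v=v$. The chosen points can be partitioned into at most $m^{D\ell}M^{O(D^2)}$ coherent sets.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:partition}.

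The second step is the core of the argument.

\begin{proposition}
\label{prop:list}
Every coherent set has at most $M^{14\rho(\ell)}$ elements.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:list}.

The idea is as follows. From any coherent set with at least two points we extract a bounded linear functional that separates two of them. This functional almost vanishes on those short circuits whose coordinates still vary within the set. Fixing its approximate value shrinks the set by at most a polynomial factor, and we repeat. Modulo short circuits, all the separated pairs give bounded integer vectors in a space of dimension at most $\rho(\ell)$. A determinant argument then allows at most $2\rho(\ell)$ repetitions.

The third step bounds $\rho(\ell)$.

\begin{proposition}
\label{prop:girth}
\begin{itemize}
\item[(a)] For every totally unimodular $U$ and every $\ell\ge1$, we have $\rho(\ell)\le24\,m\log(6m)/\ell$.
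\item[(b)] If $U$ is the incidence matrix of a directed or bipartite graph with $n\ge2$ nodes, and $\ell\ge8\log n$, then $\rho(\ell)\le8\,n\log n/\ell$.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:girth}.

Propositions \ref{prop:partition} and \ref{prop:list} give
\begin{equation}
\log\operatorname{vert}(AP)\le D\ell\log m+\big(14\rho(\ell)+O(D^2)\big)\log M.\label{eq:master}
\end{equation}
Since $\rho(m)=0$, this also holds for $\ell>m$.

To prove Theorem \ref{thm:main}(a), we may assume $P\ne\emptyset$. Let $A$ have the columns $(a_e,b_e)$, so that $D=k+1$. By \eqref{eq:q}, $N(q)\le\operatorname{vert}(AP)$. Insert Proposition \ref{prop:girth}(a) into \eqref{eq:master} and take $\ell=\lceil\sqrt{m\log M/D}\,\rceil$. The result is $O(\sqrt{Dm\log M}\,\log m+D^2\log M)$, as claimed.

\begin{remark}
Several ingredients come from earlier work. Short circuits play a central role in the isolation lemmas for bipartite matchings \cite{FGT} and for totally unimodular faces \cite{GTV}. There the weights are designed, whereas here they are arbitrary. Proposition \ref{prop:partition} uses a maximum-volume basis, as in \cite{AK}, and a weak form of a lemma of Goemans \cite{radzik}. Proposition \ref{prop:list} uses the greedy spanner construction of \cite{ADDJS}. Proposition \ref{prop:girth} combines Seymour's decomposition \cite{seymour} with Rizzi's light cycle bases \cite{rizzi}. Kashyap \cite{kashyap} used the same decomposition to bound the minimum distance of regular codes.
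\end{remark}

\section{Application to Tropical Determinants and Neural Networks}
\label{sec:app}

\subsection{Tropical Determinants}

Example \ref{ex:det} has $m=n^2$ neurons, so Theorem \ref{thm:main} by itself does not improve on $n!$. Proposition \ref{prop:girth}(b) replaces the number of neurons by the number of nodes.

\begin{theorem}
\label{thm:det}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Every linear image $Q\subset\R^D$ of the $n\times n$ Birkhoff polytope, or of one of its nonempty faces, satisfies
\[
\log\operatorname{vert}(Q)=O\big(\sqrt{Dn}\log^{3/2}n+D^2\log n\big).
\]
\item[(b)] If the entries of an $n\times n$ matrix $W(x)$ are tropical polynomials in $k$ variables with at most $\mu\ge1$ terms each, then
\[
N(\operatorname{tdet}W)\le(n^2\mu^2+1)^k\,2^{O(\sqrt{kn}\log^{3/2}n+k^2\log n)}.
\]
\end{itemize}
\end{theorem}
\textit{Proof:} See Appendix \ref{app:det}.

For $D=2$, part (a) bounds the shadows studied in \cite{HY} by $2^{O(\sqrt n\log^{3/2}n)}$. In particular, their size is not $2^{\Omega(n)}$.

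\subsection{Graph-Cut Models}

\begin{example}[Attractive pairwise model]
\label{ex:cut}
Let $(V,E)$ be a graph, with affine functions $\theta_i(x)$ on the nodes and constants $\theta_{ij}\ge0$ on the edges. The best score of a binary labeling is
\[
q(x)=\max_{s\in\{0,1\}^V}\Big(\sum_{i\in V}\theta_i(x)s_i-\sum_{ij\in E}\theta_{ij}|s_i-s_j|\Big).
\]
Introduce $y_{ij},y'_{ij}\in[0,1]$ with $s_i-s_j-y_{ij}+y'_{ij}=0$, and replace $|s_i-s_j|$ by $y_{ij}+y'_{ij}$. This system is totally unimodular, so $q$ has the form \eqref{eq:q} with $m=|V|+2|E|$ and $\Lambda=1$. For fixed $k$ and $|E|=O(|V|)$, only $2^{O(\sqrt{|V|}\log^{3/2}|V|)}$ of the $2^{|V|}$ labelings are needed. This includes expander graphs, which have no small separators.
\end{example}

\subsection{Size and Depth of Exact Networks}

A tropical polynomial with $N$ terms is a single maxout unit with $N$ arguments. Thus Theorems \ref{thm:main} and \ref{thm:det} bound the size of an exact maxout replacement for an assignment, flow or cut layer with a low-dimensional input. For $k=1$, the method of Eisner and Severance \cite{ES} finds this unit by solving $O(N)$ instances of \eqref{eq:q}. When $\Lambda=m^{O(1)}$, it therefore needs subexponentially many linear programs in the worst case.

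\begin{remark}
A ReLU network with $L$ hidden layers of width $B$ has at most $(B+1)^L$ pieces along a line. By Theorem \ref{thm:main}(b), some unimodular quotients in one variable need depth $\Omega(\sqrt m/\log m)$ at polynomial width. The upper bounds mark the limit of this argument. Counting pieces along lines cannot prove a depth bound above $O(\sqrt m\log^{3/2}m)$ for any unimodular quotient with $\Lambda=m^{O(1)}$. For the tropical determinant it cannot prove one above $O(\sqrt n\log^{3/2}n)$.
\end{remark}

\section{Conclusion}

We determined, up to a logarithmic factor in the exponent, the worst-case size of the quotient of a unimodular ReLU layer with polynomially bounded integer output weights. With $m$ neurons and $k\le m^{1/3}$ remaining variables, the exponent is $\sqrt{km}$. The same proof gives a subexponential bound for tropical determinants with real coefficients.

Several questions remain open. The first is the true order for the determinant. Theorem \ref{thm:main}(b) shows that a quasi-polynomial bound would need more than total unimodularity. The second is whether the term $k^2\log m$ can be removed. The third is whether the method extends to non-bipartite matchings.

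\appendices

\section{Proof of Proposition \ref{prop:formula}}
\label{app:formula}

(a) We have $p(x,z)=\max_{0\le y\le\lambda}\big[z^TUy+\sum_ey_e(a_e^Tx+b_e)\big]$. By linear programming duality, $\inf_z[p(x,z)-\beta^Tz]$ equals the right side of \eqref{eq:q}, and it is $-\infty$ if $P$ is empty. This is the largest function satisfying \eqref{eq:div}. It is a tropical polynomial because $P$ has finitely many vertices.

(b) Let $q_j$ be the quotient by $\beta_j^Tz$, and put
\[
K_j=\{(a,b):a^Tx+b\le q_j(x)-\alpha_j^Tx-\gamma_j\text{ for all }x\}.
\]
The monomial $a^Tx+b$ satisfies \eqref{eq:div} if and only if $(a,b)\in K=\bigcap_jK_j$. If $K$ is empty, then $q=-\infty$.

Otherwise, by \cite[Proposition 1]{KM}, each $K_j$ is the convex hull of at most $N$ points plus the downward ray in the coordinate $b$. Hence $K$ is the convex hull of its vertices plus that ray, and the maximum of the corresponding monomials is the quotient.

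A facet of $K_j$ is determined by at most $k+1$ of its at most $N+1$ generators. Its affine hull needs at most $2(k+1)\le(N+1)^{k+1}$ inequalities. Thus $K$ is described by at most $2m_d(N+1)^{k+1}$ inequalities, and each vertex is determined by $k+1$ of them. \hfill$\square$

\section{Proof of Proposition \ref{prop:partition}}
\label{app:partition}

We first show that bounded integer combinations of a few real numbers have few orders of magnitude.

\begin{lemma}
\label{lem:scales}
Let $\mu\in\R^s$, let $K\ge1$ be an integer, and put $R=s\cdot s!\,K^s$. The nonzero numbers $|\ip g\mu|$, with $g\in\Z^s$ and $\|g\|_\infty\le K$, are covered by at most $s$ intervals of the form $[\alpha/R,\alpha]$.
\end{lemma}
\textit{Proof of the lemma:} Let $\alpha_1$ be the largest of these numbers. As long as possible, let $\alpha_{i+1}$ be the largest one below $\alpha_i/R$. The intervals $[\alpha_i/R,\alpha_i]$ cover all the numbers. Write $\alpha_i=|\ip{g_i}\mu|$. It suffices to show that the $g_i$ are linearly independent.

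If they are not, take the largest $i$ such that $g_i$ is a combination of the later vectors. Those vectors are independent, so there are at most $s$ of them. By Cramer's rule, the coefficients have absolute value at most $s!\,K^s$. Hence $\alpha_i\le R\alpha_{i+1}<\alpha_i$, a contradiction. \hfill$\square$

\medskip
If $Q=AP$ is a point, there is nothing to prove. Otherwise, delete rows of $A$ until $Q$ is full-dimensional, keeping the projection injective on $Q$. This does not increase $D$, and now $D\le m$.

\textit{Choice of the weights.} A facet of $Q$ contains $D$ affinely independent vertices, which are images of integer points of $P$. So it has an outer normal $\nu$ with
\[
\ip\nu\zeta=\pm\det(\zeta,A\delta_1,\dots,A\delta_{D-1})\quad(\zeta\in\R^D),\qquad\delta_i\in\Z^m,\quad\|\delta_i\|_\infty\le\Lambda.
\]
Each vertex $v$ lies on $D$ facets with linearly independent normals $\nu_1,\dots,\nu_D$ of this form. Put
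\[
\xi_v=\sum_{i=1}^D\kappa_i\nu_i,\qquad w_v=A^T\xi_v,\qquad\kappa_i\in\{1,\dots,m^\ell+1\}.
\]
The vector $\xi_v$ is interior to the normal cone of $v$, so $v$ is its unique maximizer over $Q$. Thus condition (i) of Definition \ref{def:coherent} holds for every set of chosen points, with $w_{y_v}=w_v$.

Let $\mathcal C$ be the set of short circuits $c$ with $Ac\ne0$, with one sign fixed for each. Short circuits with $Ac=0$ satisfy (ii) trivially, so we may assume $\mathcal C\ne\emptyset$. The product $\prod_{c\in\mathcal C}\ip{\xi_v}{Ac}$ is a nonzero polynomial in $\kappa$ of degree at most $m^\ell$. We can therefore choose $\kappa$ in the above grid so that $\ip{w_v}c\ne0$ for all $c\in\mathcal C$.

\textit{Few magnitudes.} Let $\mu$ list the $s=m^D$ determinants of all ordered $D$-tuples of columns of $A$. By multilinearity, each $\ip{w_v}c$ equals $\ip g\mu$ for an integer vector $g$ with $\|g\|_\infty\le K=D(m^\ell+1)\Lambda^D$. Apply Lemma \ref{lem:scales}. Since $D,\ell\le m$, we have $\log R\le M^{O(D)}$.

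Put $\eta=\varepsilon/D$. Cut each of the covering intervals into pieces whose endpoints have ratio at most $1+\eta$. This gives $M^{O(D)}$ pieces, independent of $v$, that cover all the numbers $|\ip{w_v}c|$ with $c\in\mathcal C$.

\textit{The partition.} For a vertex $v$, consider the vectors $Ac/|\ip{w_v}c|$, $c\in\mathcal C$. Among them, choose a basis of their span that generates a parallelepiped of maximum volume. Let $c_1,\dots,c_r$, $r\le D$, be the corresponding circuits. By Cramer's rule, every $c\in\mathcal C$ satisfies
\begin{equation}
\frac{Ac}{|\ip{w_v}c|}=\sum_{i=1}^r\gamma_i\frac{Ac_i}{|\ip{w_v}{c_i}|}\qquad\text{with }|\gamma_i|\le1.\label{eq:bary}
\end{equation}
Label $v$ by $c_1,\dots,c_r$, by the signs of the numbers $\ip{w_v}{c_i}$, and by pieces containing their absolute values. There are at most $(2m^\ell M^{O(D)})^D=m^{D\ell}M^{O(D^2)}$ labels.

If $v$ and $v'$ have the same label, then $|\ip{w_v-w_{v'}}{c_i}|\le\eta|\ip{w_v}{c_i}|$ for each $i$. Taking the inner product of \eqref{eq:bary} with $\xi_v-\xi_{v'}$ gives
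\[
|\ip{w_v-w_{v'}}c|\le D\eta\,|\ip{w_v}c|=\varepsilon\,|\ip{w_v}c|.
\]
So the points with a given label form a coherent set. \hfill$\square$

\section{Proof of Proposition \ref{prop:list}}
\label{app:list}

For a set $\mathcal G$ of integer points of $P$, let $E(\mathcal G)$ be the set of coordinates that are not constant on $\mathcal G$. Any two points of $P$ are at $\ell_1$-distance at most $M$.

\begin{lemma}
\label{lem:functional}
Let $\mathcal G$ be coherent, with $|\mathcal G|\ge2$. There are $y,y'\in\mathcal G$ and $\tau\in[-2,2]^m$ such that $\ip\tau{y-y'}=1$, and $|\ip\tau c|\le\varepsilon M$ for every short circuit $c$ supported in $E(\mathcal G)$.
\end{lemma}
\textit{Proof of the lemma:} For distinct $y,y'\in\mathcal G$, put
\[
\Gamma(y,y')=\ip{w_y}{y-y'}+\ip{w_{y'}}{y'-y}.
\]
Both summands are positive. Fix a pair $y,y'$ attaining the maximum value $\Gamma$.

Since $y$ is optimal for $w_y$, complementary slackness gives a vector $s=w_y-U^T\pi$ such that $s_e>0$ implies $y_e=\lambda_e$, and $s_e<0$ implies $y_e=0$. Hence, for every $y''\in P$,
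\[
\ip{w_y}{y-y''}=\ip s{y-y''}=\sum_e|s_e|\,|y_e-y''_e|.
\]
If $e\in E(\mathcal G)$, some $y''\in\mathcal G$ has $|y_e-y''_e|\ge1$. Therefore
\[
|s_e|\le\ip{w_y}{y-y''}\le\Gamma(y,y'')\le\Gamma.
\]
The same bound holds for the corresponding vector $s'=w_{y'}-U^T\pi'$.

Set $\tau_e=(s_e-s'_e)/\Gamma$ for $e\in E(\mathcal G)$, and $\tau_e=0$ otherwise. Then $\tau\in[-2,2]^m$. Moreover, every $\delta\in\ker U$ supported in $E(\mathcal G)$ satisfies $\ip\tau\delta=\ip{w_y-w_{y'}}\delta/\Gamma$. For $\delta=y-y'$ this equals $1$. For a short circuit $c$ supported in $E(\mathcal G)$, coherence gives
\[
|\ip\tau c|\le\frac{\varepsilon|\ip{w_y}c|}\Gamma=\frac{\varepsilon|\ip sc|}\Gamma\le\varepsilon\ell\le\varepsilon M.
\]
\hfill$\square$

\medskip
\textit{Step 1: a chain of subsets.} Let $\mathcal F$ be coherent and nonempty, and put $\mathcal G_1=\mathcal F$. Subsets of a coherent set are coherent. While $|\mathcal G_i|\ge2$, apply Lemma \ref{lem:functional} to $\mathcal G_i$. Call the functional $\tau_i$ and the difference of the two points $\delta_i$.

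The values of $\ip{\tau_i}\cdot$ on $\mathcal G_i$ lie in an interval of length $2M$. Cover it by at most $2M/\varepsilon+1\le M^7$ intervals of length $\varepsilon$. Let $\mathcal G_{i+1}$ consist of the points whose values fall in the most populated one. It is a proper subset of $\mathcal G_i$, because $\ip{\tau_i}{\delta_i}=1$.

The process ends with a single point, say after $h$ steps. Then
\begin{equation}
|\mathcal F|\le M^{7h},\qquad\ip{\tau_i}{\delta_i}=1,\qquad|\ip{\tau_i}{\delta_j}|\le\varepsilon\quad(i<j\le h).\label{eq:chain}
\end{equation}
The sets $E_i=E(\mathcal G_i)$ satisfy $E_1\supseteq\dots\supseteq E_h$, and $\delta_i$ is supported in $E_i$. It remains to prove $h\le2\rho(\ell)$, and we may assume $h\ge1$.

\textit{Step 2: reduction modulo short circuits.} Order $E_1$ so that every $E_i$ is an initial segment. Start with $H=\emptyset$ and scan the elements in this order. Add $e$ to $H$ unless $H\cup\{e\}$ contains a short circuit. If it does, that circuit contains $e$. Call it $c_e$, with the sign chosen so that its entry at $e$ is $1$.

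The final set $H$ contains no short circuit. If $e\in E_j\setminus H$, then $c_e$ is supported on $e$ and on earlier elements of $H$. In particular, it is supported in $E_j$. Define
\[
\bar\delta_j=\delta_j-\sum_{e\in E_j\setminus H}(\delta_j)_e\,c_e.
\]
These are integer vectors in $\ker U$ supported in $H$, so they span a space of dimension at most $\rho(\ell)$. Also, $\|\bar\delta_j\|_1\le M(1+\ell)\le M^2$.

For $i\le j$, all circuits in the sum are supported in $E_i$. Lemma \ref{lem:functional} then gives $|\ip{\tau_i}{\bar\delta_j-\delta_j}|\le M\cdot\varepsilon M=M^{-3}$. Together with \eqref{eq:chain}, this yields
\begin{equation}
\ip{\tau_i}{\bar\delta_i}\ge\tfrac12,\qquad|\ip{\tau_i}{\bar\delta_j}|\le2M^{-3}\quad(i<j).\label{eq:tri}
\end{equation}

\textit{Step 3: a determinant argument.} Process $\bar\delta_h,\bar\delta_{h-1},\dots,\bar\delta_1$ in this order. We maintain a matrix $B$ whose columns are linearly independent vectors that have already been processed. Let $I(B)$ be the greatest common divisor of its maximal minors, with $I(B)=1$ for the initial empty matrix. The matrix has at most $\rho(\ell)$ columns, and a determinant is at most the product of the $\ell_1$-norms of its columns. Hence
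\[
1\le I(B)\le M^{2\rho(\ell)}.
\]

If $\bar\delta_i$ is outside the column span of $B$, append it. By Laplace expansion, the new maximal minors are integer combinations of the old ones, so $I(B)$ does not decrease. This case occurs at most $\rho(\ell)$ times.

Otherwise, $\bar\delta_i=\sum_b\gamma_b\,b$, where $b$ runs over the at most $m$ columns of $B$. Applying $\tau_i$ and using \eqref{eq:tri}, we get $\frac12\le2M^{-3}\sum_b|\gamma_b|$. So some column has $|\gamma_b|\ge M^3/(4m)\ge M^2$. Replace that column by $\bar\delta_i$. Every maximal minor is multiplied by $\gamma_b$, so $I(B)$ grows by a factor of at least $M^2$. This case also occurs at most $\rho(\ell)$ times.

Thus $h\le2\rho(\ell)$, and \eqref{eq:chain} gives $|\mathcal F|\le M^{14\rho(\ell)}$. \hfill$\square$

\section{Proof of Proposition \ref{prop:girth}}
\label{app:girth}

In this appendix we work over $\mathbb F_2$ and identify sets with their indicator vectors. A \emph{cycle} of a binary matroid is a disjoint union of circuits. The cycles form a vector space whose dimension is the number of elements minus the rank.

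Call a matroid \emph{basic} if it is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel elements. Here $R_{10}$ is Seymour's regular matroid with ten elements and rank five. Restrictions of basic matroids are basic.

\begin{lemma}
\label{lem:light}
Give the elements of a basic matroid nonnegative integer weights of total at most $W$, where $W\ge1$. Its cycle space is spanned by cycles whose weights sum to at most $7W\log(2W)$. In the graphic case, $2W\log(2W)$ suffices.
\end{lemma}
\textit{Proof of the lemma:} In the cographic case the cycles are the edge cuts of a graph. They are spanned by the cuts around single nodes, which have total weight at most $2W$.

In the case of $R_{10}$, choose a lightest element in each parallel class. The pairs formed by each other element and its representative have total weight at most $2W$. At most five further cycles, supported on the representatives, complete a spanning set. The total is at most $7W$.

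In the graphic case we follow \cite{rizzi}. Repeat the following operations as long as one applies:
\begin{itemize}
\item record a loop as a cycle and delete it;
\item contract a non-loop edge of weight zero;
\item delete a node of degree at most one;
\item merge the two distinct edges at a node of degree two, adding their weights.
\end{itemize}
The last three operations preserve the cycle space and the weight of every cycle.

If edges remain and no operation applies, the graph has minimum degree at least three and at most $W$ nodes. Breadth-first search then finds a circuit with at most $2\log W+2=2\log(2W)$ edges. Record it, delete its heaviest edge, and continue.

Each recorded circuit contains the edge deleted with it, so the recorded circuits span the cycle space. Each has weight at most $2\log(2W)$ times that of the deleted edge, and the deleted weights sum to at most $W$. \hfill$\square$

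\medskip
\textit{Part (b).} Let $H$ be a nonempty edge set with no short circuit, and put $\rho=|H|-\operatorname{rank}H$. The graph $H$ is simple, so $2|H|\le n^2$. Also $|H|\le n+\rho$. A spanning set of the cycle space has at least $\rho$ nonzero members, each with more than $\ell$ edges. Lemma \ref{lem:light} with unit weights gives $\rho\ell\le4(n+\rho)\log n$. Since $\ell\ge8\log n$, we obtain $\rho\le8n\log n/\ell$.

\medskip
\textit{Part (a).} We use Seymour's decomposition theorem \cite{seymour} in the tree form of Dinitz and Kortsarz \cite{DK} (see also \cite{FGLS}). For every regular matroid $\mathcal M$ there is a tree, with a basic matroid $\mathcal M_v$ at each node $v$, that has the following properties.
\begin{itemize}
\item Two nodes share elements only if they are adjacent. Their shared set is empty, a single element, or a three-element circuit of both matroids.
\item The elements of $\mathcal M$ are the unshared elements. We call them \emph{original}.
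\item Call a family of cycles $C_v$ of the matroids $\mathcal M_v$ \emph{compatible} if adjacent cycles agree on their shared set. The cycles of $\mathcal M$ are exactly the sets of original elements of compatible families.
\end{itemize}
Apply this to the matroid $\mathcal M$ of a set $H$ of columns with no short circuit. Let $\rho$ be the dimension of its cycle space.

Root the tree. Repeatedly take a lowest node whose remaining subtree has more than $\ell$ original elements, and split off that subtree as a \emph{part}. At most $m/\ell$ tree edges are cut. What is left at the end has at most $\ell$ original elements, so it supports no nonzero cycle of $\mathcal M$.

Requiring a compatible family to avoid the shared sets of the cut edges imposes at most $3m/\ell$ linear conditions. Such families split independently over the parts and the remainder. Therefore
\begin{equation}
\rho\le\frac{3m}\ell+\sum_X\rho_X,\label{eq:parts}
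\end{equation}
where $\rho_X$ is the dimension of the space of cycles of $\mathcal M$ that come from such families supported in the part $X$. All families below avoid the shared sets of the cut edges.

Fix a part $X$, with top node $v$ and $W$ original elements. Each branch of $X$ below $v$ has at most $\ell$ original elements. Let $S_i$ be the set shared by $v$ and branch $i$. Let $L_i$ be the subspace of those subsets of $S_i$ that extend to a compatible family on the branch.

The original elements of such an extension are uniquely determined. Indeed, two choices differ by a cycle of $\mathcal M$ with at most $\ell$ elements, which must be empty. This defines a linear map $\phi_i$ from $L_i$ to sets of original elements of the branch. Call $t\in S_i$ \emph{usable} if $\{t\}\in L_i$.

If $|S_i|=3$, we may add $S_i$ to the cycles on both sides of the tree edge without changing any original element. So we may assume that $C_v$ meets each $S_i$ in at most one element, which is then usable. Let $\mathcal M'_v$ be the restriction of $\mathcal M_v$ to its original and usable elements. Define a linear map $\phi$ by
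\[
\phi(\{e\})=\{e\}\ \text{ for original }e,\qquad\phi(\{t\})=\phi_i(\{t\})\ \text{ for usable }t\in S_i.
\]
Every cycle of $\mathcal M'_v$ extends to the branches, by linearity. Hence $\phi$ maps the cycle space of $\mathcal M'_v$ onto the space of dimension $\rho_X$.

Give each element $e$ of $\mathcal M'_v$ the weight $|\phi(\{e\})|$. The total weight is at most $3W$. In the spanning set from Lemma \ref{lem:light}, at least $\rho_X$ cycles have a nonzero image. Each of these has weight greater than $\ell$, because its image is a nonzero cycle of $\mathcal M$. Thus $\rho_X\,\ell\le21W\log(6m)$. Summing over the parts in \eqref{eq:parts} gives $\rho\le24m\log(6m)/\ell$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}(b)}
\label{app:lower}

Let $h=\lfloor\sqrt{m/(2k)}\rfloor$. We first construct an instance of \eqref{eq:q} with one variable $x$ and $2h^2$ coordinates in $[0,1]$. The coordinates are $s_i,t_i$ for $0\le i<h$, and $y_{ij},y'_{ij}$ for $i\ne j$. The equations are
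\[
s_i+t_j-y_{ij}+y'_{ij}=1\qquad(i\ne j).
\]
Their matrix is a transposed bipartite incidence matrix with signed unit columns appended, so it is totally unimodular. With $r_i=2^{(h+5)i}$, take the objective
\[
\sum_ir_i(x-2^i)(s_i+t_i)-\sum_{i\ne j}r_{\min(i,j)}\,2^{\max(i,j)}\,y_{ij}.
\]
The maximum is attained with binary $s,t$, and then the best feasible choice is $y_{ij}=s_it_j$. Hence $q(x)=\max_{s,t\in\{0,1\}^h}\sum_ir_ig_i$, where
\[
g_i=s_i\Big(x-2^i-\sum_{j>i}2^jt_j\Big)+t_i\Big(x-2^i-\sum_{j>i}2^js_j\Big).
\]

Let $S\in\{0,\dots,2^h-1\}$ have binary digits $S_i$, and put $x=S+\frac12$. Then $|g_i|\le2^{h+1}$ for all $s,t$. We claim that $s=t=(S_i)_i$ is the unique maximizer.

Compare it with another choice, and let $i$ be the largest index at which they differ. The terms $g_j$ with $j>i$ agree. Both brackets in $g_i$ equal $(S\bmod2^{i+1})+\frac12-2^i$. This number is at least $\frac12$ if $S_i=1$ and at most $-\frac12$ if $S_i=0$. So the other choice loses at least $r_i/2$ at index $i$. At the lower indices it gains at most $2^{h+2}\sum_{j<i}r_j\le r_i/4$. This proves the claim.

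The slopes $2\sum_ir_iS_i$ are distinct for different $S$, so $N(q)\ge2^h$. For $k$ variables, take the direct sum of $k$ copies and pad with zero neurons up to $m$. The quotient is $q(x_1)+\dots+q(x_k)$, which has at least $2^{kh}$ linear regions. \hfill$\square$

\section{Proof of Theorem \ref{thm:det}}
\label{app:det}

(a) A nonempty face of the Birkhoff polytope has the form \eqref{eq:P}, where $U$ is the incidence matrix of a bipartite graph with $2n$ nodes, $m\le n^2$ and $\Lambda=1$. Use \eqref{eq:master} and Proposition \ref{prop:girth}(b) with
\[
\ell=\Big\lceil\sqrt{n\log n/D}+8\log(2n)\Big\rceil.
\]
This gives
\[
\log\operatorname{vert}(Q)=O\big(\sqrt{Dn}\log^{3/2}n+D\log^2n+D^2\log n\big).
\]
The middle term is absorbed by the first if $D\le\log n$, and by the last otherwise.

(b) The hyperplanes on which two terms of the same entry agree cut $\R^k$ into at most $(n^2\mu^2+1)^k$ open cells. On each cell, every entry is affine or identically $-\infty$. So on that cell $\operatorname{tdet}W$ coincides with a polynomial of the form \eqref{eq:q}, where $P$ is a face of the Birkhoff polytope. Part (a), with $D=k+1$, bounds the number of terms of this polynomial. Each term of a minimal representation of $\operatorname{tdet}W$ is attained on an open subset of some cell. Summing over the cells gives the result. \hfill$\square$

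\begin{thebibliography}{99}

\bibitem{zhang} L. Zhang, G. Naitzat, and L.-H. Lim, ``Tropical geometry of deep neural networks,'' in \emph{Proc. ICML}, 2018.

\bibitem{survey} P. Maragos, V. Charisopoulos, and E. Theodosis, ``Tropical geometry and machine learning,'' \emph{Proc. IEEE}, vol. 109, 2021.

\bibitem{KM} I. Kordonis and P. Maragos, ``Revisiting tropical polynomial division: Theory, algorithms and application to neural networks,'' arXiv:2306.15157, 2023.

\bibitem{PS} L. Pachter and B. Sturmfels, ``Tropical geometry of statistical models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 101, 2004.

\bibitem{EW} S. Elizalde and K. Woods, ``Bounds on the number of inference functions of a graphical model,'' \emph{Statistica Sinica}, vol. 17, 2007.

\bibitem{murty} K. G. Murty, ``Computational complexity of parametric linear programming,'' \emph{Math. Programming}, vol. 19, 1980.

\bibitem{zadeh} N. Zadeh, ``A bad network problem for the simplex method and other minimum cost flow algorithms,'' \emph{Math. Programming}, vol. 5, 1973.

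\bibitem{carstensen} P. J. Carstensen, ``Complexity of some parametric integer and network programming problems,'' \emph{Math. Programming}, vol. 26, 1983.

\bibitem{gusfield} D. Gusfield, ``Sensitivity analysis for combinatorial optimization,'' Ph.D. thesis, Univ. of California, Berkeley, 1980.

\bibitem{carstensenthesis} P. J. Carstensen, ``The complexity of some problems in parametric linear and combinatorial programming,'' Ph.D. thesis, Univ. of Michigan, 1983.

\bibitem{MS} K. Mulmuley and P. Shah, ``A lower bound for the shortest path problem,'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.

\bibitem{mulmuley} K. Mulmuley, ``Lower bounds in a parallel model without bit operations,'' \emph{SIAM J. Comput.}, vol. 28, 1999.

\bibitem{HY} P. Hrube\v s and A. Yehudayoff, ``Shadows of Newton polytopes,'' in \emph{Proc. Computational Complexity Conference}, 2021.

\bibitem{HS} C. Hertrich and L. Sering, ``ReLU neural networks of polynomial size for exact maximum flow computation,'' arXiv:2102.06635,
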